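# The Price of Cross-Entropy for Non-decomposable Measures in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can be trained directly for a non-decomposable performance measure, or trained with cross-entropy and then thresholded. We determine how many more layers the second route needs in the worst case. Let $p$ be the proportion of positives. For the Min and Q-mean measures, cross-entropy-optimal ReLU networks need

$$\Theta\!\left(\frac1\epsilon\,\log\frac1\epsilon\,\log\frac1p\right)$$

extra layers to come within $\epsilon$ of direct training. The same order holds for the F-measure at every fixed $p$. The upper bound holds for every distribution on a bounded domain and multiplies the width by a factor depending only on $\epsilon$ and $p$. The lower bound allows arbitrary weights and superpolynomial width, and it holds even when a linear classifier is Bayes optimal. At equal depth, direct training can be almost perfect while cross-entropy training is almost at chance. The lower bounds follow from an input encoding under which a ReLU network can unlock only one feature per layer.

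## 1 Introduction

Classifiers for imbalanced data are judged by measures such as the F-measure or the smaller of the two class accuracies. They are usually trained with cross-entropy, and the measure enters only when a threshold is chosen. Sanyal et al. [1] argued that this is a poor way to train deep networks. They gave algorithms that optimize the measure directly, and reported large gains over cross-entropy and plug-in baselines.

Their theorems concern stationarity and do not compare the two routes. Classical theory compares them at two extremes. For linear models, convex losses can fail badly. Over all measurable functions, cross-entropy recovers the class probability and thresholding is optimal. Networks lie in between, which raises a quantitative question. How much larger must a cross-entropy network be before it matches a directly trained one?

**Our Contributions**

1. We show that $O(\epsilon^{-1}\log(1/\epsilon)\log(1/p))$ extra layers suffice (Theorem 1). The usual potential argument gives $O(\epsilon^{-2})$ at fixed $p$.
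2. We give an encoding that reduces very wide ReLU networks of a given depth to linear models in one prescribed feature, with coefficients depending on earlier features (Theorem 2).
3. We prove a matching lower bound in which width cannot substitute for depth (Theorem 3).
4. We show that at equal depth the gap can be almost total, for classification and for quantification under drift (Theorem 4).

All results concern approximate minimizers of the population loss. The gaps therefore come from the objective itself, and persist with unlimited data and perfect optimization.

## 2 Related Work

Plug-in classifiers are consistent for many non-decomposable measures [2, 3]. Their regret can be bounded by the error in estimating the class probability [4, 5]. Such bounds say little when the network is far from the true class probability, which is the case of interest here. Methods that target the measure itself appear in [1, 6, 7].

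Two lines of work are closest to ours.

1. Błasiok et al. [8] show that minimizing squared loss over networks of a given size yields multicalibration for all but a bounded number of sizes. Multicalibration in turn gives guarantees after post-processing [9]. Their argument is that a violation lets a slightly larger network lower the loss. We borrow this idea. In our setting it lowers the loss by order $\epsilon^2$ per added layer at fixed $p$, giving $O(\epsilon^{-2})$ layers. We improve this by applying it separately on each cell of a partition and analyzing the resulting martingale.
2. Long and Servedio [10] and Ben-David et al. [11] show that convex losses can fail for linear predictors. Daniely et al. [12] prove related limits for kernel and generalized linear methods. The device of rare points that tilt a linear fit comes from [10, 11]. A wide network would ordinarily isolate such points. Our encoding prevents it from doing so until the next layer.

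Depth separations for function approximation are proved in [13, 14], and [15] gives barriers to extending them to well-behaved functions. We also recall that Safran announced an exponential hierarchy between adjacent depths in 2026, but we have not been able to consult it. Our encoding implies a separation between adjacent depths, and we claim no priority for that consequence. Its layer-by-layer analysis is in the spirit of pointer chasing [16].

## 3 Problem Setting

Let $(X,Y)$ take values in $\mathbb R^d\times\{0,1\}$, with $X$ bounded and $p=\Pr[Y=1]\in(0,1/2]$. Let $\mathcal N(L,W)$ be the class of fully connected ReLU networks with $L$ hidden layers of width at most $W$ and a real affine output. Weights are unrestricted.

Write $\sigma$ for the sigmoid, $H$ for binary entropy and $\mathrm{kl}$ for binary relative entropy, both in nats. The cross-entropy loss is

$$\ell(v,y)=\ln(1+e^v)-yv,\qquad \mathrm{CE}(g)=\mathbb E\,\ell(g(X),Y).$$

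A network is *$\gamma$-optimal* in $\mathcal N(L,W)$ if its loss is within $\gamma$ of the infimum over that class. We use the identity

$$\ell(v,y)-\ell(v^*,y)=\mathrm{kl}(\sigma(v^*),\sigma(v))+(\sigma(v^*)-y)(v-v^*).\tag{1}$$

A classifier is a function $h$ into $[0,1]$, read as the probability of predicting 1. A *threshold rule* of $g$ has the form $\mathbf 1[g>\theta]+\lambda\mathbf 1[g=\theta]$ with $\lambda\in[0,1]$. The threshold may be chosen with full knowledge of the distribution.

Throughout, $\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$, and

$$\Lambda=\epsilon^{-1}\ln(1/\epsilon)\ln(1/p).$$

### 3.1 Performance Measures

Let $P$ and $N$ be the true positive and true negative rates of $h$. Let $\kappa=\mathbb E h$ be its predicted prevalence. We use the measures of [1].

| Name | Type | Expression |
|---|---|---|
| Min | Concave | $\min\{P,N\}$ |
| Q-mean | Concave | $1-\sqrt{((1-P)^2+(1-N)^2)/2}$ |
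| $F_1$ | Pseudolinear | $2pP/(p+\kappa)$ |
| KLD | Nested concave | $\mathrm{kl}(p,\kappa)$ |

We say that $g$ *$\epsilon$-matches* $h$ if some threshold rule of $g$ has the same $\kappa$ as $h$ and a true positive rate at most $\epsilon$ lower. That rule loses at most $\epsilon$ in Min and Q-mean, at most $2\epsilon$ in $F_1$, and nothing in KLD.

**Definition (Depth price).** The price $J_\Psi(\epsilon,p)$ of a measure $\Psi$ is the least $J$ for which there are $B<\infty$ and $\gamma>0$ with the following property. For every distribution with prior $p$ and all $k,s\ge1$, there are $L\in[k,k+J]$ and $W\in[s,Bs]$ such that every $\gamma$-optimal $g\in\mathcal N(L,W)$ has a threshold rule $h$ with

$$\Psi(h)\ge\sup_{f\in\mathcal N(k,s)}\Psi(\mathbf 1[f>0])-\epsilon.$$

Thus cross-entropy training is allowed to select both its architecture and its threshold.

## 4 The Depth Price of Cross-Entropy

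### 4.1 Matching Direct Training with Extra Layers

Suppose that cross-entropy networks of increasing depth all fail to match a given classifier. Their scores generate finer and finer partitions of the input space. The conditional label probabilities on these partitions form a martingale.

A network of suitable width must do almost as well as the previous conditional probability on each cell, since otherwise it could be patched there. It can therefore misrank points near the threshold only if the martingale moves there. But substantial movement near the threshold improves the best available classifier, which makes the next failure harder. Quantifying this gives the following result, proved in Appendix A.

**Theorem 1.** *Let $\gamma=p\epsilon^3$. For every distribution with prior $p$ and every $f\in\mathcal N(k,s)$, there are*

$$k\le L\le k+O(\Lambda),\qquad s\le W\le\gamma^{-O(\Lambda)}s,$$

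*such that every $\gamma$-optimal network in $\mathcal N(L,W)$ $\epsilon$-matches $\mathbf 1[f>0]$. The implied constants are absolute.*

### 4.2 Releasing One Feature per Layer

For a lower bound, it is not enough to show that some function is hard to approximate. We must determine what the loss minimizer does, and so we need to know which predictors are available to it.

Let $(U,Y)$ be finitely supported, where $U=(U_0,U_1,\dots,U_K)$ with $U_0\in\mathbb R^r$ and the other entries scalar. Let $S$ be the support of $U$. For $1\le L\le K$ define

$$\mathcal H_L=\{\alpha(U_0,\dots,U_{L-1})+\beta(U_0,\dots,U_{L-1})\,U_L\},$$

where $\alpha$ and $\beta$ range over all real functions. These predictors use early features arbitrarily, use $U_L$ linearly, and ignore later features. Write $\mathrm{CE}^*_L$ for the infimum of the loss over $\mathcal H_L$.

Our encoding hides $U_j$ under $j$ masks of rapidly decreasing size. Removing a mask needs a key, and each key becomes usable one layer after the previous one. The proof is in Appendix B.

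**Theorem 2.** *Let $\overline W\ge1$ be an integer, let $\gamma\le1/10$, and put $m=\lceil\log_2(2|S|(K\overline W+1)/\gamma)\rceil$. There is a bounded input $X=\mathrm{Enc}(U,\omega)$ of dimension $d=O(r+K^2m^2)$, with $\omega$ independent of $(U,Y)$, for which the following hold.*

*(a) There is a network of width $2d$ in which $U_0,\dots,U_j$ are affine functions of layer $j$, for every $0\le j\le K$. Layer 0 is the input.*

*(b) For every $1\le L\le K$ and $g\in\mathcal N(L,\overline W)$, there are functions $g_\omega\in\mathcal H_L$ and a set $\Omega$ with $\Pr[\omega\in\Omega]\ge1-\gamma$ such that*

$$|g(\mathrm{Enc}(u,\omega))-g_\omega(u)|\le\gamma|g_\omega(u)|\qquad(\omega\in\Omega,\ u\in S).$$

*(c) If in addition $\mathrm{CE}(g)\le\mathrm{CE}^*_L+\gamma$, then $\mathbb E_\omega[\mathbf 1_\Omega(\mathrm{CE}(g_\omega)-\mathrm{CE}^*_L)]\le5\gamma$.*

### 4.3 Width Cannot Replace Depth

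We now give each depth its own misleading feature. The feature $U_L$ is large on a rare set of positives, so cross-entropy rewards its use. A depth-$L$ network can use it only linearly, and doing so pushes some points that should be accepted below points that should be rejected. One more layer repairs this error but exposes $U_{L+1}$. Appendix C shows how long this can continue.

**Theorem 3.** *There is an absolute $c>0$ with the following property. For all $k,p,\epsilon$ there is $c'>0$ such that, for every sufficiently large $s$, some distribution with prior $p$ satisfies both statements below.*

1. *A linear classifier attains the Bayes-optimal value $7/8$ of Min and Q-mean.*
2. *Whenever $k\le L\le k+c\Lambda$ and $s\le W\le e^{c'\sqrt s}$, every threshold rule of every $p\epsilon^3$-optimal network in $\mathcal N(L,W)$ has Min and Q-mean below $7/8-\epsilon$.*

*The same holds for $F_1$, with optimal value $6/7$ and with $\epsilon^{-1}\ln(1/\epsilon)$ in place of $\Lambda$.*

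On a bounded domain, linear classifiers belong to $\mathcal N(k,s)$. Combining Theorem 3 with Theorem 1, applied at accuracy $\epsilon/4$ to a nearly best $f$, gives our main conclusion.

**Corollary.** *For Min and Q-mean, $J_\Psi(\epsilon,p)=\Theta(\Lambda)$ with absolute constants. For $F_1$, the price is $\Theta(\epsilon^{-1}\log(1/\epsilon))$ at every fixed $p$.*

These are worst-case results, and they have limits. The encoding uses exponentially small scales and relies on piecewise linear activations. The lower bound covers thresholding, but not the retraining of upper layers used by DAME in [1]. We do not determine the best width factor in Theorem 1, or the dependence on $p$ for $F_1$.

## 5 Case Study: Equal Depth and Quantification

The experiments in [1] use the same architecture for all methods. At equal depth the gap can be almost as large as possible, even if the cross-entropy network is far wider. The proof is in Appendix D.

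**Theorem 4.** *For all $k,p,\epsilon$ there are $\gamma,c'>0$ such that, for every sufficiently large $s$, some distribution with prior $p$ satisfies both statements below.*

1. *The sign of some $f\in\mathcal N(k,s)$ has $P=N=1-p\epsilon$.*
2. *For $s\le W\le e^{c'\sqrt s}$, every threshold rule of every $\gamma$-optimal network in $\mathcal N(k,W)$ has $|P+N-1|\le4\epsilon$.*

The first classifier has Min, Q-mean and $F_1$ at least $1-\epsilon$. The others have Min and Q-mean at most $1/2+2\epsilon$. Since $P\le\kappa+4\epsilon$, their $F_1$ is at most $2p/(1+p)+8\epsilon$. This is barely more than the score obtained by always predicting 1.

Now let the prior drift to $p'$ while the class-conditional distributions stay fixed. Counting positive predictions gives the estimate $p'P+(1-p')(1-N)$. For the first classifier, this is within $p\epsilon$ of $p'$ for every $p'$. For the others, it changes by at most $4\epsilon$ as $p'$ runs from 0 to 1.

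## Appendix A. Proof of Theorem 1

Let $h=\mathbf 1[f>0]$ and $\kappa=\mathbb Eh$. We may assume $0<\kappa<1$. Since $X$ is bounded, one shifted ReLU can copy any value to the next layer.

**Step 1: a sequence of architectures.** Let $\mathcal G_0$ be the partition generated by $h$. At stage $t\ge1$ we have a finite partition $\mathcal G_{t-1}$. It is generated by tests of the form $g'>\theta$ or $g'<\theta$, with $g'\in\{f,g_1,\dots,g_{t-1}\}$. Put

$$L_t=k+3t,\qquad w_t=s+\sum_{i<t}W_i+2\,\#\text{tests}+\#\text{cells}.$$

The optimal loss lies in $[0,\ln2]$ and is nonincreasing in the width. So we can choose $W_t\in\{w_t,2w_t,\dots,\lceil1/\gamma\rceil w_t\}$ such that, at depth $L_t$, increasing the width from $W_t$ to $W_t+w_t$ lowers the optimal loss by at most $\gamma$.

If every $\gamma$-optimal network in $\mathcal N(L_t,W_t)$ $\epsilon$-matches $h$, we stop. Otherwise let $g_t$ be one that does not, and let $h_t$ be its threshold rule of mean $\kappa$. Then

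$$\mathbb E[Y(h-h_t)]>p\epsilon.\tag{2}$$

Obtain $\tilde g_t$ by clipping $g_t$ to $[-\ln(1/\gamma),\ln(1/\gamma)]$ and rounding down to a multiple of $\gamma$. This raises the loss by at most $2\gamma$ pointwise. Put $q_t=\sigma(\tilde g_t)$. Form $\mathcal G_t$ by adding $O(\gamma^{-2})$ tests on $g_t$ that make $q_t$ and $h_t$ measurable.

Each stage multiplies the number of cells by $O(\gamma^{-2})$, so $W_t\le\gamma^{-O(t)}s$. It remains to show that the process stops within $O(\Lambda)$ stages.

**Step 2: patching.** Define

$$m_t=\mathbb E[Y\mid\mathcal G_t],\qquad I_t=H(m_{t-1})-\mathbb E[H(m_t)\mid\mathcal G_{t-1}]=\mathbb E[\mathrm{kl}(m_t,m_{t-1})\mid\mathcal G_{t-1}].$$

We claim that there is $\xi_t\ge0$ with

$$\mathbb E[\mathrm{kl}(m_t,q_t)\mid\mathcal G_{t-1}]\le I_t+\xi_t,\qquad\mathbb E\xi_t\le4\gamma.\tag{3}$$

Fix a union $A$ of cells of $\mathcal G_{t-1}$ and a constant for each of these cells. Run $f,g_1,\dots,g_{t-1}$ alongside $g_t$, and use the last three layers as follows.

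- Layer $L_t-2$ approximates each test by a steep ramp made of two ReLUs.
- Layer $L_t-1$ computes each cell indicator, as a conjunction, with one ReLU.
- Layer $L_t$ copies these indicators. It also subtracts a large multiple of $\mathbf 1_A$ from the last pre-activations of $g_t$, switching those units off on $A$.

This uses width at most $W_t+w_t$. With suitable output weights, the network converges pointwise and boundedly as the ramps steepen. Its limit equals the chosen constants on $A$ and $g_t$ elsewhere. By the choice of $W_t$, the limit has loss at least $\mathrm{CE}(g_t)-2\gamma$.

Letting the constants tend to the log-odds of $m_{t-1}$ gives

$$\mathbb E[(\ell(\tilde g_t,Y)-H(m_{t-1}))\mathbf 1_A]\le4\gamma.$$

Let $\xi_t$ be the positive part of $\mathbb E[\ell(\tilde g_t,Y)\mid\mathcal G_{t-1}]-H(m_{t-1})$, and take $A=\{\xi_t>0\}$. Since $\mathbb E[\ell(\tilde g_t,Y)\mid\mathcal G_t]=H(m_t)+\mathrm{kl}(m_t,q_t)$, we obtain (3).

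**Step 3: failure requires errors near a threshold.** By linear programming duality,

$$V_t:=\max\{\mathbb E[m_th']:0\le h'\le1,\ \mathbb Eh'=\kappa\}=\min_{c\in[0,1]}\big(c\kappa+\mathbb E(m_t-c)^+\big).$$

The quantity $\Gamma_t=V_t-\mathbb E[Yh]+p\epsilon$ is nondecreasing and lies in $[p\epsilon,2p]$.

Consider a run of failed stages $a<t\le b$ with $\Gamma_b\le\frac32\Gamma$, where $\Gamma=\Gamma_a$. Let $c$ attain the minimum for $V_b$. Put

$$D_t=m_t-c,\qquad e_t=|q_t-m_t|,\qquad\hat e_t=e_t\mathbf 1[e_t\ge|D_t|/4].$$

Let $h^*$ attain $V_t$. Jensen's inequality gives

$$\mathbb E[D_t^-h^*+D_t^+(1-h^*)]=c\kappa+\mathbb ED_t^+-V_t\le V_b-V_t\le\Gamma/2.\tag{4}$$

The measures with densities $(h^*-h_t)^+$ and $(h^*-h_t)^-$ have equal mass, so we may couple them. A coupled pair $(x,x')$ has $h_t(x)<1$ and $h_t(x')>0$. Hence $q_t(x)\le q_t(x')$, and

$$v:=D_t(x)-D_t(x')\le e_t(x)+e_t(x').$$

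Let $n=D_t^-(x)+D_t^+(x')$. If $v>n$, then both $|D_t(x)|$ and $|D_t(x')|$ are at most $v+n\le2v$. One of the two errors is at least $v/2$, and that error is counted in $\hat e_t$. Thus in all cases

$$v\le n+2\hat e_t(x)+2\hat e_t(x').$$

Integrating and using (4) gives $V_t-\mathbb E[m_th_t]\le\Gamma/2+2\mathbb E\hat e_t$. By (2), the left side exceeds $\Gamma_t\ge\Gamma$. So $\mathbb E\hat e_t>\Gamma/4$.

Put $\pi=\min\{1,2p/c\}$ and $\beta_0=\Gamma/(8\pi)$. The event $0<\hat e_t\le\beta_0$ has probability at most $\pi$. Indeed, if $\pi<1$ then $\beta_0\le c/8$, so the event forces $m_t\ge c/2$ and Markov's inequality applies. Therefore

$$\mathbb E[\hat e_t\mathbf 1[\hat e_t>\beta_0]]>\Gamma/8.\tag{5}$$

**Step 4: these errors consume information.** Put

$$\bar c=\min\{c,1-c\},\qquad\psi_{t-1}=1+\frac{\bar c}{\max\{|D_{t-1}|,\beta_0\}}.$$

Since $\bar c/\beta_0\le16p/\Gamma\le16/\epsilon$, we have $\psi_{t-1}\le17/\epsilon$.

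On the event $\hat e_t>\beta_0$, let $u=\max\{e_t,|m_t-m_{t-1}|\}$. Then $m_t$, $m_{t-1}$ and $q_t$ all lie within $5u$ of $c$. By Taylor's theorem, $\mathrm{kl}(x,y)=(x-y)^2/(2w(1-w))$ for some $w$ between $x$ and $y$. Thus

$$R_t:=\mathrm{kl}(m_t,q_t)+\mathrm{kl}(m_t,m_{t-1})\ge\frac{u^2}{2(\bar c+5u)}.$$

Also $5u\ge\max\{|D_{t-1}|,\beta_0\}$. It follows that

$$e_t\le u\le R_t(10+2\bar c/u)\le10\psi_{t-1}R_t.$$

Now (3) and (5) give $\Gamma/8<20\,\mathbb E[\psi_{t-1}I_t]+680\gamma/\epsilon$. The last term is at most $\Gamma/16$ when $\epsilon_0$ is small. Hence

$$\mathbb E[\psi_{t-1}I_t]\ge\Gamma/320.\tag{6}$$

**Step 5: little information is available near the threshold.** Fix $\beta\in[\beta_0,\bar c/2]$. Let $T$ be the first index in $[a,b)$ with $|D_T|\le\beta$, and let $E$ be the event that such an index exists. On $E$ we have $m_T\ge c/2$, so optional stopping gives $\Pr[E]\le\pi$.

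The process $\tilde D_t=(2h-1)D_t$ is a martingale, and $\mathbb E\tilde D_b^-=V_b-\mathbb E[Yh]\le\frac32\Gamma$. Consequently

$$\mathbb E[|D_b|\mathbf 1_E]\le\mathbb E[\tilde D_T\mathbf 1_E]+2\mathbb E\tilde D_b^-\le\pi\beta+3\Gamma\le25\pi\beta.$$

We use three elementary facts.

- The function $\mathrm{kl}(x,c)+H(x)$ is affine in $x$.
- By convexity on $[0,c]$ and $[c,1]$, $\mathrm{kl}(x,c)\le2|x-c|H(c)/\bar c$.
- By concavity, $\pi H(c)\le H(\pi c)\le2H(\pi c/2)\le2H(p)$.

Together they give

$$\sum_{a<t\le b}\mathbb E\big[I_t\mathbf 1[|D_{t-1}|\le\beta]\big]\le\mathbb E[(H(m_T)-H(m_b))\mathbf 1_E]\le\mathbb E[\mathrm{kl}(m_b,c)\mathbf 1_E]\le\frac{100H(p)\beta}{\bar c}.$$

Next,

$$\psi_{t-1}\le3+\sum_\beta\frac{2\bar c}{\beta}\,\mathbf 1[|D_{t-1}|\le\beta],$$

where $\beta$ ranges over the numbers $\bar c2^{-i}\ge\beta_0$ with $i\ge1$. There are at most $\log_2(16/\epsilon)$ of them. Since $\sum_t\mathbb EI_t\le H(p)$, we conclude that

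$$\sum_{a<t\le b}\mathbb E[\psi_{t-1}I_t]=O(H(p)\ln(1/\epsilon)).$$

With (6), this gives $b-a=O(H(p)\ln(1/\epsilon)/\Gamma_a)$.

Finally, group the stages by the interval $[(3/2)^jp\epsilon,(3/2)^{j+1}p\epsilon)$ that contains $\Gamma_t$. There are $O(\ln(1/\epsilon))$ groups, and each consists of a first stage followed by a run as above. Summing the geometric series and using $H(p)/p\le\ln(e/p)$ bounds the number of failed stages by $O(\Lambda)$. ∎

## Appendix B. Proof of Theorem 2

**The encoding.** The randomness $\omega$ consists of independent uniform keys $a_1,\dots,a_{K+1}\in\{0,1\}^m$ and independent uniform matrices $Z_{j,i}\in[0,1]^{(m+1)\times m}$ for $1\le i\le j\le K$. For a small $\tau>0$ fixed below, set

$$y_j=\sum_{i=1}^j\tau^{i-1}Z_{j,i}a_i+\tau^j\,(a_{j+1},U_j)\quad(0\le j\le K),\qquad X=(Z,y_0,\dots,y_K).$$

**Part (a).** The block $y_0$ contains $a_1$ and $U_0$. Suppose $a_i$ is affine in layer $i-1$. Let layer $i$ copy the previous layer and compute all scalar products occurring in $Z_{j,i}a_i$ for $j\ge i$. Each needs one unit, because $za=\mathrm{ReLU}(z+a-1)$ for $z\in[0,1]$ and $a\in\{0,1\}$. Subtracting the masks from $y_i$ shows that $(a_{i+1},U_i)$ is affine in layer $i$. There are at most $d$ products in total.

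**Part (b).** Let $X^{(i)}$ be $X$ with all terms of order $\tau^i$ or higher deleted. It depends only on $Z$, on $a_1,\dots,a_i$ and on $U_0,\dots,U_{i-1}$, and it is affine in $U_{i-1}$.

For an affine function $A$ on $\mathbb R^d$, let $|A|_i$ be its largest absolute coefficient on the blocks $y_j$ with $j\ge i$, or zero if there are none. Let $M\ge1$ bound the entries of $U$. The difference $X-X^{(i)}$ is supported on those blocks, so

$$|A(X)-A(X^{(i)})|\le d(Km+M)\tau^i|A|_i.\tag{7}$$

Fix $g\in\mathcal N(L,\overline W)$. Once the on/off patterns of layers $1,\dots,i-1$ are specified, each pre-activation of layer $i$ is an affine function of the input. We treat the output as layer $L+1$.

Define the *ideal run* recursively. At layer $i$, take the affine functions given by the earlier ideal patterns, and read the new pattern from their signs at $X^{(i)}$. Let $g_\omega(U)$ be the resulting output function evaluated at $X^{(L+1)}$. The ideal patterns depend on $U$ only through $U_0,\dots,U_{L-1}$, so $g_\omega\in\mathcal H_L$.

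A family of $\overline W$ affine functions on $\mathbb R^d$ has at most $(\overline W+1)^d$ on/off patterns. Over all ideal runs, there are therefore at most

$$Q=(K+1)\overline W(\overline W+1)^{dK}$$

pairs $(i,A)$ in which $A$ is used at layer $i$. Set

$$\lambda=\frac{\gamma}{4^{m+1}Q},\qquad\tau=\frac{\gamma\lambda}{2d(Km+M)}.$$

These values do not depend on $g$.

Fix such a pair with $|A|_i>0$, and two distinct values of $a_i$. Switching between them changes $A(X^{(i)})$ by $\tau^{i-1}$ times an affine function of $Z$ alone. Some entry of $Z$ has a coefficient of absolute value $|A|_i$ in this function. So the change is smaller than $\lambda\tau^{i-1}|A|_i$ in absolute value with probability at most $2\lambda$. By a union bound, with probability at least $1-\gamma/2$ over $Z$, none of these changes is that small.

Fix such a $Z$ and a value $u\in S$. A function $A$ used at layer $i$ of the ideal run is determined by $a_1,\dots,a_{i-1}$. Given those keys, at most one value of $a_i$ satisfies

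$$|A(X^{(i)})|<\lambda\tau^{i-1}|A|_i/2.$$

For every other value, (7) and the choice of $\tau$ give

$$|A(X)-A(X^{(i)})|\le\gamma|A(X^{(i)})|.\tag{8}$$

Thus (8) fails for some unit or the output, and some $u\in S$, with probability at most $|S|(K\overline W+1)2^{-m}\le\gamma/2$.

Let $\Omega$ be the event that (8) always holds. Inequality (8) preserves signs. By induction over layers, the true and ideal patterns agree on $\Omega$. At the output, (8) is the claimed bound.

**Part (c).** The logistic loss satisfies $|v\,\partial_v\ell(v,y)|\le\ell(v,y)+1$. By convexity, $|v'-v|\le\gamma|v|$ implies $\ell(v',y)\ge(1-\gamma)\ell(v,y)-\gamma$. Since the loss is nonnegative and $\omega$ is independent of $(U,Y)$,

$$(1-\gamma)\,\mathbb E_\omega[\mathbf 1_\Omega\mathrm{CE}(g_\omega)]\le\mathrm{CE}^*_L+2\gamma.$$

The claim follows from $\Pr[\Omega]\ge1-\gamma$, $\mathrm{CE}^*_L\le\ln2$ and $\gamma\le1/10$. ∎

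## Appendix C. Proof of Theorem 3

Take $\rho=p/(1-p)$ for Min and Q-mean, and $\rho=3/4$ for $F_1$. Put

$$z=\ln\rho\le0,\qquad b=p/8,\qquad\gamma=p\epsilon^3,\qquad\delta=C_1\epsilon\le1/2,$$

where $C_1$ is a large absolute constant. The constants hidden by $\asymp$, $\lesssim$ and $\gtrsim$ are absolute and independent of $C_1$.

**Step 1: parameters.** For $\beta\in[\delta,1]$ define

$$z^-=z-2\delta,\qquad z^+=z+\beta+\delta,\qquad\vartheta=\frac{z^+-z^-}{3-z^+},$$

$$u=\sigma(z+\beta)-\sigma(z^-),\qquad v=\sigma(z^+)-\sigma(z+\beta),\qquad M=b(1/\rho+e^\beta),$$

$$\mu=\frac{v}{v+(1+\vartheta)u},\qquad\nu=\frac{\vartheta\mu Mu}{1-\sigma(3)}.$$

On $[z-2,z+2]$ we have $\sigma'\asymp\rho$. Hence $u\asymp\rho\beta$, $v\asymp\rho\delta$ and $M\asymp p/\rho$. Also $\vartheta\le4\beta/(1-z)$. It follows that

$$\mu\asymp\frac\delta\beta,\qquad\nu\lesssim\frac{p\delta\beta}{1-z}.\tag{9}$$

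Set $\beta_K=\delta$ and, going backwards, $e^{\beta_{j-1}}=e^{\beta_j}+\nu_j/b$. Here a subscript $j$ denotes evaluation at $\beta_j$. By (9),

$$\beta_{j-1}\le\beta_j\left(1+O\!\left(\frac{\delta}{1-z}\right)\right).$$

We may therefore choose $K$ with $K-k\asymp(1-z)\delta^{-1}\ln(1/\delta)$ and $\beta_{k-1}\le1$. For $\rho=p/(1-p)$ we have $1-z\ge\ln(1/p)$. So $[k,K]$ contains the range of depths in the theorem.

**Step 2: the distribution.** The feature $U_0$ is the one-hot code of four groups. The table gives joint probabilities.

| Group | Positive mass | Negative mass |
|---|---|---|
| Upper | $be^{\beta_{k-1}}$ | $b/\rho$ |
| Lower | $b$ | $be^\delta/\rho$ |
| Sure positive | remainder of $p$ | 0 |
| Sure negative | 0 | remainder of $1-p$ |

Both remainders are positive.

The upper group is split further. Its *core* contains all its negatives and positives of mass $be^\delta$. For each $j\in[k,K]$, it also contains positive *decoys of level $j$*, of mass $\nu_j$. The *survivors of level $j$* are the core together with the decoys of levels above $j$. They have mass $M_j$ and log-odds $z+\beta_j$.

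For $j\in[k,K]$, define $U_j$ as follows.

- On decoys of level $j$, set $U_j=3$.
- On survivors of level $j$, toss an independent coin. Set $U_j=z^-$ with probability $\mu_j$, and $U_j=z_j^+$ otherwise.
- Elsewhere set $U_j=0$.

Set $U_j=0$ for $1\le j<k$. Encode $U$ by Theorem 2 with $\overline W=\lceil e^{c'\sqrt s}\rceil$. For small $c'$ and large $s$, we have $3d\le s$.

Consider the linear utility

$$\mathcal U(h)=\mathbb E[(Y-\rho(1-Y))h].$$

Let $h^*$ accept exactly the upper and sure positive groups. This is a linear classifier. Given $U$, the label odds exceed $\rho$ wherever $h^*$ accepts and are below $\rho$ elsewhere. So $h^*$ maximizes $\mathcal U$ pointwise, even among classifiers that see $(U,\omega)$.

**Step 3: the cross-entropy optimum.** Fix $L\in[k,K]$. The variables $U_0,\dots,U_{L-1}$ divide the population into cells of three kinds: cells with a constant label, the lower group, and *live* cells.

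There is one live cell for each history of coins. Each is a scaled copy of the union of the survivors and decoys of level $L$. Let $g^*=U_L$ on live cells and $g^*=z-\delta$ on the lower group.

Summed over live cells, the residual $Y-\sigma(g^*)$ has the following integrals at the values $z^-$, $z_L^+$ and $3$ of $U_L$, respectively:

$$\mu_LM_Lu_L,\qquad-(1+\vartheta_L)\mu_LM_Lu_L,\qquad\vartheta_L\mu_LM_Lu_L.$$

They sum to zero. By the definition of $\vartheta$, they also sum to zero when weighted by $U_L$. Hence the residual is orthogonal to every affine function of $U_L$ on each live cell. It also has mean zero on the lower group.

Let $\mathcal L$ be the loss of $g^*$ integrated over the live cells and the lower group. By (1), every $\varphi\in\mathcal H_L$ satisfies

$$\mathrm{CE}(\varphi)-\mathcal L\ge\mathbb E\big[\mathrm{kl}(\sigma(g^*),\sigma(\varphi))\,\mathbf 1_{\text{live or lower}}\big].\tag{10}$$

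As $R\to\infty$, the loss $\mathcal L$ is approached by

$$U_L+(z-\delta)\mathbf 1_{\text{lower}}+R\Big(\mathbf 1_{\text{sure positive}}-\mathbf 1_{\text{sure negative}}+\sum_{1\le j<L}\mathrm{ReLU}(U_j-2)\Big).$$

This function lies in $\mathcal H_L$. By Theorem 2(a), it also lies in $\mathcal N(L,3d)$. Thus $\mathrm{CE}_L^*=\mathcal L$, and Theorem 2(c) applies to every $\gamma$-optimal $g\in\mathcal N(L,W)$ with $s\le W\le\overline W$.

**Step 4: every threshold fails.** Let $A$ be the set of survivors of level $L$ with $U_L=z^-$. By (9), its mass is $\gtrsim\delta p/\rho$. The same bound holds for the lower group.

On either set, a score that differs from $g^*$ by more than $\delta/4$ contributes $\gtrsim\rho\delta^2$ to the integrand in (10). By Theorem 2(c), conditionally on either set, the event

$$\omega\in\Omega\quad\text{and}\quad|g_\omega-g^*|\le\delta/4$$

has probability at least $1-\gamma-O(\gamma/(p\delta^3))$. This is at least $1/2$ when $C_1$ is large.

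On this event, $|g-g_\omega|\le\gamma(|z|+2)<\delta/4$. So $g<z-\frac32\delta$ on this part of $A$, while $g>z-\frac32\delta$ on this part of the lower group. Within each of the two sets, the event depends only on $\omega$ and the coins, so it is independent of the label.

Every threshold rule therefore rejects this part of $A$ or accepts this part of the lower group. The utility of $A$ is $\mu_Lb(e^{\beta_L}-1)\gtrsim p\delta$. The utility of the lower group is $-b(e^\delta-1)\le-p\delta/8$. Since $h^*$ is pointwise optimal, no other decision can compensate. For large $C_1$, every threshold rule $h$ of $g$ satisfies

$$\mathcal U(h)\le\mathcal U(h^*)-4p\epsilon.\tag{11}$$

**Step 5: the measures.** If $\rho=p/(1-p)$, then $\mathcal U=p(P+N-1)$, and $h^*$ has $P=N=7/8$. Min and Q-mean are at most $(P+N)/2$, with equality when $P=N$. So $h^*$ is Bayes optimal, and (11) bounds both measures by $7/8-2\epsilon$.

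If $\rho=3/4$, then $\mathcal U(h^*)=3p/4$, and every classifier $h$ satisfies

$$F_1(h)-\frac67=\frac{8\,(\mathcal U(h)-\mathcal U(h^*))}{7(p+\kappa)}.$$

Again $h^*$ is Bayes optimal. If $\kappa\le2p$, then (11) gives $F_1(h)<6/7-\epsilon$. If $\kappa>2p$, then $F_1(h)<2/3$. ∎

## Appendix D. Proof of Theorem 4

Let $n=\lceil1/\epsilon\rceil$, and let $U_0$ be the one-hot code of a uniform index $I\in\{1,\dots,n\}$. Set

$$\Pr[Y=1\mid I=i]=\eta_i=p\left(1+\epsilon\,\frac{2i-n-1}{n}\right).$$

The laws of $I$ given $Y=1$ and given $Y=0$ are within $\epsilon$ in total variation. All their atoms have mass at most $2\epsilon$.

Take $K=k$, $U_j=0$ for $1\le j<k$, and $U_k=(2Y-1)\zeta$. Here $\zeta$ is independent of $(I,Y)$. It equals $1$ with probability $1-p\epsilon$ and $-(1-p\epsilon)/(p\epsilon)$ otherwise. Encode as in Appendix C, with $\gamma$ chosen below. By Theorem 2(a), $f=U_k$ belongs to $\mathcal N(k,s)$. This proves the first statement.

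Let $g^*$ be the log-odds of $\eta_I$, which is linear in $U_0$. Since $\mathbb E\zeta=0$, the residual $Y-\eta_I$ is orthogonal to $\mathcal H_k$. By (1),

$$\mathrm{CE}(\varphi)-\mathrm{CE}(g^*)=\mathbb E\,\mathrm{kl}(\eta_I,\sigma(\varphi))\qquad(\varphi\in\mathcal H_k).$$

Thus Theorem 2(c) applies to every $\gamma$-optimal $g$. By Markov's inequality, with probability at least $1-\gamma-\epsilon/2$ we have $\omega\in\Omega$ and $\mathrm{CE}(g_\omega)-\mathrm{CE}(g^*)\le10\gamma/\epsilon$.

The support of $U$ is finite, and the $n$ values of $g^*$ are distinct. So we can choose $\gamma=\gamma(p,\epsilon)\le\epsilon/2$ so small that, for each such $\omega$, $|g-g^*|$ is everywhere less than half the smallest gap between those values.

For each such $\omega$, a threshold rule of $g$ is constant on $\{I=i\}$ for all but at most one $i$. Conditionally on $\omega$, its acceptance probabilities on the two classes then differ by at most $\epsilon+2\epsilon$. The remaining values of $\omega$ have probability at most $\epsilon$. Since $\omega$ is independent of the label, $|P-(1-N)|\le4\epsilon$. ∎
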